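\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{The Photon Cost of Phase Sensing over a von Mises\\ Dephasing Channel with Sufficient Loss or Thermal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter can average out random dephasing by spreading its photons over many channel uses. For a von Mises dephasing channel with thermal noise, Mitsiou and Krikidis obtained in this way a bound on the mean-phase error whose floor is set by the photon budget. We ask how far this floor can be lowered by arbitrary entangled and adaptive strategies, when the number of uses is free and only transmitted photons are counted. Let $A_1$ be the first circular moment of the phase noise, $\kappa$ its known concentration, and $\tau=\eta/(N_a+1)$, where $\eta$ is the transmissivity and $N_a$ the thermal photon number. We prove that, for $\tau\le1/2$ and every $\kappa>0$, the optimal quantum Fisher information (QFI) per photon is exactly $4\tau A_1^2/(1-\tau A_1^2)$. In this range, dephasing is worth precisely an additional loss $A_1^2$, and the floor can be lowered by the factor $2/(1-\tau A_1^2)$ and no further. The optimum is approached with at most one photon per use. We then locate the limit of this formula for weak dephasing. For fixed $c>\sqrt{2/3}$ and all large $\kappa$, it holds whenever $1-\tau\ge c/\sqrt\kappa$. For fixed $c<\sqrt{2/3}$, $N_a=0$ and all large $\kappa$, probes with up to two photons per use beat it whenever $1-\tau\le c/\sqrt\kappa$. Finally, for all channel parameters, we determine the quantum Cram\'er--Rao bound of coherent states within a factor of three.
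\end{abstract}

\section{Introduction}
In quantum integrated sensing and communication, photons spent on learning the channel are unavailable for data. The smallest number of photons with which a channel parameter can be acquired is therefore a basic design quantity. For coherent optical links, the first parameter to be acquired is the mean phase, which has to be extracted from loss, thermal noise and random phase fluctuations.

Mitsiou and Krikidis \cite{MK} studied this task for a von Mises phase that is drawn independently in each channel use. When $N$ photons are divided among $n$ coherent pilots, they bound the Cram\'er--Rao bound (CRB) of the heterodyne receiver as \cite[Sec.~VI-A]{MK}
\begin{equation}
 \mathrm{CRB}\le\frac{N_a+1}{2\eta A_1^2N}+\frac{1}{n\kappa A_1}.
 \label{eq:MK}
\end{equation}
The second term disappears as $n$ grows. The first one is their fixed-budget floor, and it decides which sensing targets their allocation rule can meet. Since it refers to one transmitter and one receiver, it leaves open how much of the floor is imposed by the channel.

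\subsection{Literature review}
For a pure-loss channel of transmissivity $\tau$, the quantum Fisher information (QFI) about the phase is at most $4\tau/(1-\tau)$ per photon \cite{KD,KSD,Escher11}. Such bounds follow from optimizing over purifications \cite{FI,Escher11,DKG}, and they extend to adaptive strategies \cite{DM,YF}. Thermal noise was included in \cite{Gagatsos}, whose bound reduces to the same expression, with $\tau=\eta/(N_a+1)$, when the number of modes and the photon-number variance are unrestricted. A continuous-time counterpart is given in \cite{Gorecki}. These optical bounds do not account for dephasing.

Phase diffusion within one use was treated in \cite{Escher12}. Huang, Lami and Wilde \cite{HLW} solved estimation over dephasing channels without an energy constraint. Their converse gives $n\kappa A_1$ for our QFI, which is vacuous when $n$ is free. Loss and phase noise were recently combined in \cite{Maliakal}, for displacement sensing with a single mode. The closest earlier study is that of Knysh, Chen and Durkin \cite{KCD}. They optimized the division of a photon budget into \emph{independent} clusters under loss and collective Gaussian dephasing. They also showed that, for qubits with \emph{individual} noise, dephasing and relaxation enter the asymptotic limit only through their total strength. Finally, Zhou and Jiang \cite{ZJ} expressed the asymptotic QFI per use of a finite-dimensional channel as a semidefinite program, attained in the shot-noise case by error correction and spin squeezing.

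\subsection{Motivation \& Contribution}
If each use carries at most one photon, the photons dephase individually. The results above then lead one to expect that $\tau$ is replaced by $\tau A_1^2$, so that the optimal QFI per photon would be
\begin{equation}
 \J=\frac{4\tau A_1^2}{1-\tau A_1^2}=\frac{4\eta A_1^2}{N_a+1-\eta A_1^2}.
 \label{eq:main}
\end{equation}
The difficulty is the converse. Photons in the same use share their phase, and an entangled probe may exploit this. In fact, \eqref{eq:main} is false for general phase laws. If the phase equals $\Delta$ or $\Delta+\pi$ with equal probability, then $A_1=0$, yet without loss or thermal noise the state $\ket0+\ket2$ is rotated noiselessly. To our knowledge, no matching converse over all photon numbers and all strategies was available for the channel of \cite{MK}. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:main} for every $\kappa>0$ whenever $\tau\le1/2$, with the number of uses unrestricted. This covers every link with $\eta\le1/2$ or $N_a\ge1$, including the operating point of \cite{MK}.
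\item We show that, as $\kappa\to\infty$, the formula remains valid down to $1-\tau=(1+o(1))\sqrt{2/(3\kappa)}$. The constant $2/3$ is sharp: for $N_a=0$ and smaller loss, we construct probes with at most two photons per use that exceed \eqref{eq:main}.
\item Wherever \eqref{eq:main} holds, we obtain the exact factor by which the floor in \eqref{eq:MK} can be lowered. We also show that the coherent-state upper bound of \cite{MK} on the quantum CRB is always tight within a factor of three.
\end{itemize}

\section*{Structure of the paper}
Section II fixes the model, and Section III constructs probes that approach \eqref{eq:main}. The converse for $\tau\le1/2$ is in Section IV, and the weak-loss threshold in Section V. Section VI returns to photon allocation, Section VII evaluates the formulas, and Section VIII concludes. The longer proofs are in the appendices.

\section{System model}
In each use, the input mode is rotated by $\e^{i\Phi\hat n}$, where $\hat n=a^\dagger a$ and $\Phi$ is an independent draw from
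\[
 p_\Phi(\phi;\Delta,\kappa)=\frac{\e^{\kappa\cos(\phi-\Delta)}}{2\pi I_0(\kappa)}.
\]
The concentration $\kappa>0$ is known and $\Delta$ is to be estimated. The mode then crosses the channel that maps a coherent state $\ket\alpha$ to a thermal state with $N_a\ge0$ photons, displaced by $\sqrt\eta\alpha$, where $0<\eta\le1$. This channel is a pure loss $\tau=\eta/(N_a+1)$ followed by a quantum-limited amplifier of gain $N_a+1$, and both commute with rotations. Throughout, $A_m=I_m(\kappa)/I_0(\kappa)$ and
\begin{equation}
 r=A_1,\qquad t=r^2,\qquad w=1-t,\qquad \delta=1-\tau t,\qquad \lambda=\frac{1-\delta}{\delta}.
 \label{eq:notation}
\end{equation}

A \emph{strategy} consists of an initial state and finitely many channel uses, separated by arbitrary $\Delta$-independent operations that may involve a noiseless memory. It has \emph{budget} $N$ if, for every $\Delta$, the mean photon numbers at the channel inputs sum to at most $N$. Idlers that are not transmitted are free. The QFI of the final state $\rho_\Delta$ is
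\[
 J_{\rm Q}=\limsup_{h\to0}\frac{8}{h^2}\Big(1-\big\|\sqrt{\rho_\Delta}\sqrt{\rho_{\Delta+h}}\big\|_1\Big).
\]
It dominates the Fisher information of every measurement \cite{BC}. In particular, an observable $O$ with smooth first two moments gives the usual moment bound
\begin{equation}
 J_{\rm Q}\ge(\partial_\Delta\ip O)^2/\Var O .
 \label{eq:moment}
\end{equation}
We define $\J$ as the supremum of $J_{\rm Q}/N$ over all strategies and budgets. It does not depend on $\Delta$, and \eqref{eq:main} reads $\J=4\lambda$.

We also need a dilation of the channel up to the amplifier. Let $\mathcal H=L^2(p_\Phi(\phi;0,\kappa)\,d\phi)$ and $e_m(\phi)=\e^{im\phi}$, so that $\ip{e_j,e_m}=A_{m-j}$. At $\Delta=0$, dephasing and loss are dilated by
\begin{equation}
 V\ket m=\sum_{\ell=0}^m\sqrt{\pi_{\ell|m}}\;\ket{m-\ell}\otimes\ket\ell\otimes e_m,
 \qquad \pi_{\ell|m}=\binom m\ell(1-\tau)^\ell\tau^{m-\ell}.
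 \label{eq:V}
\end{equation}
The environment holds the number $\ell$ of lost photons and the vector $e_m$. On smooth periodic functions, let $T=-i\,d/d\phi$. Then, in $\mathcal H$,
\begin{equation}
 Te_m=me_m,\qquad T^\dagger=T+i\kappa\sin\phi,\qquad [T,T^\dagger]=\kappa\cos\phi .
 \label{eq:T}
\end{equation}
Multiplication by $\sqrt{p_\Phi}$ carries $L=(T+T^\dagger)/2$ to $-i\,d/d\phi$ on $L^2(d\phi)$, and we regard $L$ as self-adjoint through this equivalence.

\section{Achievable QFI per photon}
We first give a general construction, which will be used twice. It is the spin-squeezing argument of \cite{UK,ZJ}, with the photons accounted for.

\begin{proposition}[Squeezing across channel uses]
\label{prop:squeeze}
Let $\psi,\chi$ be orthonormal states, with bounded photon number, of one signal mode and a finite-dimensional idler. Let $O$ be an observable of the output and the idler, with finite second moments for inputs in $\mathrm{span}\{\psi,\chi\}$. At $\Delta=0$, let $\widetilde O$ be its Heisenberg image compressed to this span, and let $g=|\ip{\chi,\widetilde O\psi}|$. For the input $\psi$, let $N_\psi>0$ be the mean photon number, $s=\partial_\Delta\ip O$ and $v=\Var O$. If $v>g^2$, then
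\begin{equation}
 \J\ge\frac{s^2}{N_\psi(v-g^2)} .
 \label{eq:squeeze}
\end{equation}
The bound is approached by nonadaptive probes in $\mathrm{span}\{\psi,\chi\}^{\otimes n}$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:squeeze}.
\end{IEEEproof}

\begin{proposition}[Single-photon encoding]
\label{prop:ach}
For all $\eta,N_a,\kappa$, we have $\J\ge4\lambda$. This value is approached nonadaptively with at most one photon and one idler qubit per use.
\end{proposition}
\begin{IEEEproof}
Take $\psi=\sqrt{1-u}\ket{0,0}+\sqrt u\ket{1,1}$, $\chi=-\sqrt u\ket{0,0}+\sqrt{1-u}\ket{1,1}$, and
\[
 O=i\big(a^\dagger\otimes\ket1\bra0-a\otimes\ket0\bra1\big).
\]
This is a qubit-idler version of the correlation measured in quantum illumination \cite{GE}. The Heisenberg image of $a$ is $\sqrt\eta\,r\e^{i\Delta}a$, so $g^2=\eta t$ and $s^2=4\eta t\,u(1-u)$. Since $O^2=aa^\dagger\otimes\ket0\bra0+a^\dagger a\otimes\ket1\bra1$, we have $v=(1-u)(N_a+1)+u(N_a+\eta)$. With $N_\psi=u$, the right side of \eqref{eq:squeeze} tends to $4\eta t/(N_a+1-\eta t)=4\lambda$ as $u\to0$.
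\end{IEEEproof}

\section{Converse for arbitrary strategies}
A pure-loss channel of transmissivity $\tau t$ would give its environment a $\Bin(m,\delta)$ count of the $m$ input photons. We show that it suffices to imitate two moments of this count. For a family $X=(X_\ell)_{\ell\ge0}$ of self-adjoint operators on $\mathcal H$, whose domains contain every $e_m$, write
\[
 \ip X_m=\sum_\ell\pi_{\ell|m}\ip{e_m,X_\ell e_m},\qquad
 \ip{X^2}_m=\sum_\ell\pi_{\ell|m}\|X_\ell e_m\|^2 .
\]
We call $X$ a \emph{counter} at $(\tau,\kappa)$ if
\begin{equation}
 \ip X_m=m\delta,\qquad \Var_mX\le m\delta(1-\delta)\qquad\text{for all }m\ge0 .
 \label{eq:counter}
\end{equation}

\begin{proposition}[Counter bound]
\label{prop:counter}
Suppose that a counter exists at $(\tau_0,\kappa)$. On every channel with this $\kappa$ and $\tau\le\tau_0$, every strategy with budget $N$ satisfies
\begin{equation}
 1-\big\|\sqrt{\rho_\Delta}\sqrt{\rho_{\Delta+h}}\big\|_1\le\tfrac12\lambda Nh^2
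 \qquad\text{for all }\Delta,h .
 \label{eq:fid}
\end{equation}
Consequently, $J_{\rm Q}\le4\lambda N$ and $\J=4\lambda$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

This step is an instance of the purification method \cite{FI,Escher11,DM,YF}. The work lies in finding a counter, whose mean must be exactly linear in $m$ although the vectors $e_m$ overlap in a nonlinear way. At $\tau=1/2$, the numbers of lost and surviving photons have the same law, so the first can cancel any bias that depends on the second. What remains is the following inequality, which involves no unbiasedness condition.

\begin{proposition}[Variance inequality]
\label{prop:K}
Let $\Pi$ and $Q$ be the projections of $\mathcal H$ onto $\{e_0\}^\perp$ and $\{e_0,e_1\}^\perp$, respectively, and let
\[
 K=\Pi+wQ(L-1)Q .
\]
Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $K$ in $e_k$, and let $\xi_k=\mu_k-\mu_{k-1}-w$. For all $\kappa>0$ and $k\ge1$,
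\begin{equation}
 \sigma_k^2\le ktw+2k\,\xi_k(t-\xi_k).
 \label{eq:key}
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:K}.
\end{IEEEproof}

\begin{proposition}[Exact QFI per photon]
\label{prop:half}
For every $\kappa>0$ and $\tau\le1/2$, the bound \eqref{eq:fid} holds and $\J$ is given by \eqref{eq:main}.
\end{proposition}
\begin{IEEEproof}
By Proposition~\ref{prop:counter}, it suffices to give a counter at $\tau=1/2$, where $\delta=1-t/2$. The operator $K$ is self-adjoint, being a bounded perturbation of $wL$. Put
\[
 X_\ell=\e^{i\ell\phi}K\e^{-i\ell\phi}+2\delta\ell-\mu_\ell,\qquad b_k=\mu_k-\delta k .
\]
Given $m$ and $\ell$, with $k=m-\ell$, this observable has variance $\sigma_k^2$ and mean $m\delta+b_k-b_\ell$. Both $k$ and $\ell$ are $\Bin(m,1/2)$. Hence $\ip X_m=m\delta$ and
\[
 \Var_mX=\E\sigma_k^2+\Var(b_k-b_\ell)\le\E\sigma_k^2+4\Var b_k .
\]
This vanishes for $m=0$, since $Ke_0=0$. For $m\ge1$, let $j-1\sim\Bin(m-1,1/2)$. Then $\E\sigma_k^2=m\,\E[\sigma_j^2/(2j)]$, and the Efron--Stein inequality \cite{ES} for $m$ fair bits gives $4\Var b_k\le m\,\E(b_j-b_{j-1})^2$. Since $b_j-b_{j-1}=\xi_j-t/2$, \eqref{eq:key} yields
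\[
 \Var_mX\le m\,\E\Big[\frac{tw}{2}+\xi_j(t-\xi_j)+\Big(\xi_j-\frac t2\Big)^2\Big]
 =m\,\frac t2\Big(1-\frac t2\Big),
\]
which is \eqref{eq:counter}.
\end{IEEEproof}

\section{The weak-loss threshold}
When the dephasing is weak, much less loss is enough. Here we use a different counter, in which the outcomes $\ell=1$ and $\ell=2$ cancel the bias of the outcome $\ell=0$.

\begin{proposition}[Converse for weak loss]
\label{prop:weak}
For every $c>\sqrt{2/3}$ there is $\kappa_0(c)$ such that \eqref{eq:main} and \eqref{eq:fid} hold whenever $\kappa\ge\kappa_0(c)$ and $1-\tau\ge c/\sqrt\kappa$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:weak}.
\end{IEEEproof}

The next result shows that some loss is needed, and that the constant above cannot be reduced.

\begin{proposition}[Two-photon encoding]
\label{prop:two}
Let $N_a=0$, and define
\[
 \Lambda=2\delta-1+\tau^2A_2^2,\qquad
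 \Omega=\tau^2\Big[1-A_2^2-\frac{t(1-A_2)^2}{w}\Big]+2\tau(1-\tau)w+(1-\tau)^2 .
\]
Then $\Omega>0$. If
\begin{equation}
 \Lambda+\Lambda^2/\Omega>2\delta^2,
 \label{eq:crit}
\end{equation}
nonadaptive probes with at most two photons per use give $\J>4\lambda$. For every $c<\sqrt{2/3}$ and all sufficiently large $\kappa$, \eqref{eq:crit} holds whenever $1-\tau\le c/\sqrt\kappa$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

\begin{corollary}
Let $\tau_{\rm c}(\kappa)$ be the supremum of the $\tau_0\le1$ such that \eqref{eq:main} holds on all channels with concentration $\kappa$ and $\tau\le\tau_0$. By Propositions~\ref{prop:half}--\ref{prop:two}, $\tau_{\rm c}(\kappa)\ge1/2$ for every $\kappa$, and
\[
 \lim_{\kappa\to\infty}\kappa\,[1-\tau_{\rm c}(\kappa)]^2=\frac23 .
\]
\end{corollary}

Since $\kappa^{-1/2}$ is asymptotically the standard deviation of the phase, the threshold compares the fraction of lost photons with the phase jitter in radians.

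\section{Photon-allocation limits}
The floor in \eqref{eq:MK} equals $1/(2\tau tN)$. We can now compare it with the limit set by the channel.

\begin{corollary}
Under the assumptions of Proposition~\ref{prop:half} or \ref{prop:weak}, a CRB of at most $D$ requires
\begin{equation}
 N\ge\frac{N_a+1-\eta A_1^2}{4\eta A_1^2D}.
 \label{eq:cost}
\end{equation}
With the number of uses unrestricted, $1+o(1)$ times this budget suffices as $D\to0$. Thus the floor in \eqref{eq:MK} can be lowered asymptotically by the factor $2/(1-\tau A_1^2)$, and by no more.
\end{corollary}
\begin{IEEEproof}
Necessity is the bound $J_{\rm Q}\le4\lambda N$. For sufficiency, fix a probe from Proposition~\ref{prop:ach} whose moment bound per photon is as close to $4\lambda$ as desired. Repeat it independently and add the observables.
\end{IEEEproof}

For $\tau\le1/2$, the factor lies between $2$ and $4$. Sending data symbols is itself part of a strategy, so \eqref{eq:cost} also constrains receivers that sense from the data, with $N$ the total budget.

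The converse has a consequence for a single coherent pulse with $N_s$ photons as well. For its quantum CRB $C_{\rm Q}=1/J_{\rm Q}$, \cite[Props.~6 and 7]{MK} give
\begin{equation}
 \frac1{\kappa A_1}+\frac{2N_a+1}{4\eta N_s}\le C_{\rm Q}\le
 C_{\rm QM}:=\frac1{\kappa A_1}+\frac{2N_a+1}{4\eta N_sA_1^2}.
 \label{eq:MKQ}
\end{equation}
As $N_s\to0$, the ratio of the two sides tends to $A_1^{-2}$, which is unbounded for strong dephasing.

\begin{corollary}
For all $\eta,N_a,\kappa$ and $N_s>0$,
\[
 C_{\rm Q}\ge\frac{N_a+1}{4\eta N_sA_1^2},\qquad\text{and hence}\qquad
 \tfrac13C_{\rm QM}\le C_{\rm Q}\le C_{\rm QM}.
\]
\end{corollary}
\begin{IEEEproof}
The output is unchanged if $(\eta,N_s)$ is replaced by $(u\eta,N_s/u)$. For $u\le1/2$, Proposition~\ref{prop:half} gives $J_{\rm Q}\le4\tau tN_s/(1-u\tau t)$, and we let $u\to0$. The second term of $C_{\rm QM}$ is then at most $2C_{\rm Q}$. The first is at most $C_{\rm Q}$ by \eqref{eq:MKQ}.
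\end{IEEEproof}

\section{Numerical Results}
Table~\ref{tab} evaluates the closed forms at the operating point of \cite{MK}, namely $\eta=0.8$ and $N_a=2$, so that $\tau=4/15$. The exact value is more than twice the information guaranteed by \eqref{eq:MK}, and well below the bound that ignores dephasing. For example, at $\kappa=2$ and $D=0.04$, \eqref{eq:MK} certifies the target only with more than $96$ photons, while no strategy reaches it with $41$.

\begin{table}[ht]
\centering
\caption{Information per photon for $\eta=0.8$ and $N_a=2$.}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$\kappa$ & $A_1^2$ & From \eqref{eq:MK}, $2\tau A_1^2$ & Exact $\J$ & Loss-only bound, $4\tau/(1-\tau)$\\
\midrule
2 & 0.487 & 0.260 & 0.597 & 1.455\\
3 & 0.656 & 0.350 & 0.848 & 1.455\\
4 & 0.746 & 0.398 & 0.993 & 1.455\\
5 & 0.798 & 0.426 & 1.082 & 1.455\\
\bottomrule
\end{tabular}
\end{table}

The two-photon advantage already occurs at moderate concentration. For $\eta=1$, $N_a=0$ and $\kappa=5$, the two sides of \eqref{eq:crit} are approximately $0.23$ and $0.08$. None of our proofs relies on these evaluations.

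\section{Conclusion}
We determined the optimal QFI per photon of the von Mises dephasing channel with thermal noise for $\tau\le1/2$. For weak dephasing, we extended the result to an asymptotically sharp loss threshold. In these ranges, neither adaptivity nor multiphoton pulses improve on single-photon encoding that is entangled across uses. The value of $\J$ beyond the threshold and the exact threshold at finite $\kappa$ remain open. We have shown a two-photon advantage only for $N_a=0$, and we have not treated a joint constraint on photons and channel uses.

\appendices
\section{Proof of Proposition~\ref{prop:squeeze}}
\label{app:squeeze}
Choose the phase of $\chi$ so that $\ip{\chi,\widetilde O\psi}=g$. Let $\ket{D_j}$ be the normalized sum of all $n$-fold products with $j$ factors $\chi$ and $n-j$ factors $\psi$. Fix a unit vector $c=(c_0,\dots,c_d)$, send $\sum_jc_j\ket{D_j}$, and measure $\sum_iO_i$. Each single-use marginal has weight at most $d/n$ on $\chi$, so it tends to $\ket\psi\bra\psi$ as $n\to\infty$. Thus the budget is $n(N_\psi+o(1))$ and the slope of the mean is $n(s+o(1))$. Because the uses are independent,
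\[
 \Var\sum_iO_i=\sum_i\big(\ip{O_i^2}-\ip{\widetilde O_i^2}\big)+\Var\sum_i\widetilde O_i ,
\]
where the moments of $\widetilde O$ are taken in the input. The first sum is $n(v-g^2+o(1))$, since $\ip{\psi,\widetilde O^2\psi}=\ip{\psi,\widetilde O\psi}^2+g^2$.

Up to a multiple of the identity, $\sum_i\widetilde O_i$ acts on the $\ket{D_j}$ as a tridiagonal matrix, with diagonal entries of order $j$ and off-diagonal entries $g\sqrt{(j+1)(n-j)}$. Its variance is therefore $n(g^2\Var_c(b+b^\dagger)+o(1))$, where $c$ is read as a state of an oscillator $b$ in the Fock basis. Truncated squeezed vacua make $\Var_c(b+b^\dagger)$ arbitrarily small. Now \eqref{eq:moment} gives \eqref{eq:squeeze}.

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}
We absorb the amplifier into the strategy. We realize the loss $\tau$ as a loss $\tau/\tau_0$, whose environment records the number $j$ of removed photons, followed by \eqref{eq:V} at $\tau_0$. Let $\bar V$ be the combined isometry, $\bar X=j+X$, and $\delta_0=1-\tau_0t$. Given $m$ and $j$, the counter has the mean of $\Bin(m-j,\delta_0)$ and at most its variance. Since $j+\Bin(m-j,\delta_0)$ has the law $\Bin(m,\delta)$, the observable $\bar X$ satisfies \eqref{eq:counter} with $\delta=1-\tau t$.

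We dilate the channels at $\Delta$ and $\Delta+h$ by
\[
 V_0=\bar V\e^{i\Delta\hat n},\qquad V_1=\e^{-ih\bar X/\delta}\,\bar V\e^{i(\Delta+h)\hat n}.
\]
The second choice is allowed because $\bar X$ acts only on the environment. As $\bar X$ preserves $j$ and $\ell$, the operator $V_0^\dagger V_1$ is diagonal in the Fock basis, with entries $d_m=\ip{\e^{-ih(\bar X-m\delta)/\delta}}_m$. The inequality $|\e^{-ix}-1+ix|\le x^2/2$ and \eqref{eq:counter} give $|1-d_m|\le\lambda h^2m/2$.

Purify the strategy and run it once with $V_0$ and once with $V_1$. The intermediate isometries preserve the overlap of the two global states. Let $\psi,\psi'$ be these states just before use $i$, with mean input photon numbers $N_i,N_i'$. That use changes the overlap by
\[
 |\ip{\psi,(1-V_0^\dagger V_1)\psi'}|\le\tfrac12\lambda h^2\sqrt{N_iN_i'}\le\tfrac14\lambda h^2(N_i+N_i').
\]
The initial overlap is one, so the final one is within $\lambda Nh^2/2$ of one. Uhlmann's theorem gives \eqref{eq:fid}, and Proposition~\ref{prop:ach} supplies the matching lower bound on $\J$.

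\section{Proof of Proposition~\ref{prop:K}}
\label{app:K}
Since $Ke_0=0$ and $Ke_1=\Pi e_1$, we have $\mu_1=w$, $\xi_1=0$ and $\sigma_1^2=tw$. This settles $k=1$.

Let $P=1-Q$, $v_k=Qe_k$, $q_k=\|v_k\|^2$, $p_k=1-q_k$ and $x_k=A_k^2$. Write $Pe_k=\alpha_ke_0+\beta_ke_1$, where $\beta_k=(A_{k-1}-rA_k)/w$. In the orthonormal basis $e_0$, $f=(e_1-re_0)/\sqrt w$, this vector has coordinates $A_k$ and $B_k=\sqrt w\,\beta_k$. Hence
\begin{equation}
 wp_k=A_{k-1}^2-2rA_{k-1}A_k+A_k^2,\qquad q_k\le1-|\ip{e_1,e_k}|^2=1-x_{k-1}.
 \label{eq:pk}
\end{equation}
Finally, put $\gamma_k=rA_{k-1}/A_k-1$.

\subsection{Inequalities for the circular moments}
All minors of the matrix $(A_{j-i})_{i,j\in\mathbb Z}$ are nonnegative. This is a classical instance of total positivity \cite{Karlin}. Indeed, the generating function $\e^{\kappa(\zeta+1/\zeta)/2}$ of $I_m(\kappa)$ is the limit of $(1+\kappa\zeta/2n)^n(1+\kappa/2n\zeta)^n$. Each factor corresponds to a bidiagonal matrix with nonnegative minors, and the Cauchy--Binet formula applies.

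The $2\times2$ minors show that $A_k/A_{k-1}$ is nonincreasing. Thus $0=\gamma_1\le\gamma_2\le\cdots$, $A_2\le t$, and $\beta_k\ge0$ for $k\ge1$. Next, take the minors with rows $(0,1,2)$ and columns $(0,1,k)$, with rows $(-1,0,1)$ and columns $(0,1,k)$, and with rows $(-1,0,1)$ and columns $(1-k,0,k-1)$. After division by $w$, they give, for $k\ge2$,
\begin{equation}
 \ip{e_2,v_k}\ge0,\qquad \ip{e_{-1},v_k}\ge0,\qquad p_{k-1}-p_k\ge0 .
 \label{eq:minors}
\end{equation}
The first two are Schur complements. The third minor equals $(A_{k-2}-A_k)(A_{k-2}+A_k-2rA_{k-1})$, which is $w(p_{k-1}-p_k)$ by \eqref{eq:pk}.

The recurrence $A_{k-1}-A_{k+1}=2kA_k/\kappa$ gives $\theta:=1-A_2=2r/\kappa$. It also gives $A_1/A_2-1/A_1=2/\kappa+A_3/A_2-A_2/A_1\le2/\kappa$, that is, $\gamma_2\le\theta$. Using $A_2\le t=(1-\theta)(1+\gamma_2)$, we conclude that
\begin{equation}
 \kappa w\le2r,\qquad \gamma_2\le\theta,\qquad\theta^2\le w,\qquad A_2\ge t/2 .
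 \label{eq:two}
\end{equation}

\subsection{The variance}
Fix $k\ge2$, and abbreviate $x=x_k$, $z=x_{k-1}$, $q=q_k$, $\gamma=\gamma_k$ and $y=(k-1)w$. By \eqref{eq:T},
\[
 (T-k)v_k=(k-T)Pe_k=(kA_k-r\beta_k)e_0+(k-1)B_kf .
\]
This vector lies in the range of $P$, so it equals $PTv_k$. Since $w(kA_k-r\beta_k)=A_k(y-\gamma)$,
\begin{equation}
 G:=w^2\|PTv_k\|^2=x(\gamma-y)^2+y^2B_k^2 .
 \label{eq:G}
\end{equation}
Moreover, $T^\dagger e_0=\frac\kappa2(e_1-e_{-1})$, so $\ip{e_0,Tv_k}=-\frac\kappa2\ip{e_{-1},v_k}\le0$ by \eqref{eq:minors}. Therefore $\gamma_k\ge(k-1)w$ for every $k\ge1$, and
\begin{equation}
 \gamma\ge y,\qquad
 x=\prod_{j=1}^k\frac{t}{(1+\gamma_j)^2}\le\frac{t^k}{[1+k(k-1)w/2]^2}\le\frac{t^k}{2k(k-1)w}.
 \label{eq:decay}
\end{equation}

To bound $G$, we use the Hilbert--Schmidt norm. As $T$ preserves the range of $P$,
\[
 \|PTQ\|_2^2=\sum_{u\in\{e_0,f\}}\big(\|T^\dagger u\|^2-\|Tu\|^2\big)
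 =\kappa\sum_{u\in\{e_0,f\}}\ip{u,\cos\phi\,u}
 =\kappa\Big(r+\frac{r(t-A_2)}{w}\Big)=\frac{2t}{w}.
\]
For $k=2$, \eqref{eq:two} and \eqref{eq:G} also give $G\le t^2\theta^2+wt\theta^2=t\theta^2$. Thus
\begin{equation}
 G\le2twq\quad(k\ge2),\qquad G\le tw\quad(k=2).
 \label{eq:Gbound}
\end{equation}

Since $T^\dagger$ preserves the smooth vectors in the range of $Q$, we have $Q(L-k)v_k=\frac12(T^\dagger-k)v_k$. Hence
\[
 Ke_k=B_kf+(1+y)v_k+\tfrac w2(T^\dagger-k)v_k ,
\]
and the last vector is orthogonal to $e_0$, $f$ and $v_k$. By \eqref{eq:T}, its squared norm is $(G+w^2\kappa\ip{v_k,\cos\phi\,v_k})/4$. Using $\e^{i\phi}v_k=e_{k+1}-\alpha_ke_1-\beta_ke_2$ and \eqref{eq:minors},
\[
 \ip{v_k,\cos\phi\,v_k}=\ip{v_k,v_{k+1}}-\beta_k\ip{v_k,e_2}\le r-A_kA_{k+1}-B_kB_{k+1}\le r .
\]
Also $w^2\kappa r/4\le tw/2$ by \eqref{eq:two}. The rest of $\sigma_k^2$ is the variance of the values $0,1,1+y$ with probabilities $x,B_k^2,q$. It equals $R+qy^2B_k^2$, where $R=x(1-x)+xqy(2+y)$. As $y^2B_k^2\le G$, we obtain
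\begin{equation}
 \mu_k=1-x+yq,\qquad \sigma_k^2\le R+\big(q+\tfrac14\big)G+\tfrac12tw .
 \label{eq:var}
\end{equation}

\subsection{The increments}
From \eqref{eq:pk} and \eqref{eq:var}, $\xi_k=\xi'+\xi''$, where
\[
 \xi'=z-x-wp_k=2A_k(rA_{k-1}-A_k)=2x\gamma,\qquad \xi''=w(k-2)(p_{k-1}-p_k).
\]
Clearly $0\le\xi'\le tz/2$. The inequality $\xi'\ge0$ at index $j\ge2$ says that $wp_j\le x_{j-1}-x_j$. With \eqref{eq:minors}, it gives
\[
 0\le\xi''\le w(k-2)p_{k-1}\le w\sum_{j=2}^{k-1}p_j\le t-z\le t-2\xi' .
\]
Hence $\xi'\le\xi_k\le t-\xi'$, and
\[
 \Gamma:=2k\xi_k(t-\xi_k)\ge2k\xi'(t-\xi')\ge2ktx\gamma(2-z).
\]
Next, the product in \eqref{eq:decay} gives $1-x\le\sum_{j=1}^k[1-t(1+\gamma_j)^{-2}]\le kw+2(k-1)t\gamma$. Using $q\le1-z$, and then $\gamma\ge y$,
\begin{align*}
 R-\Gamma&\le x\big[kw-2t\gamma+(1-z)\big(y(2+y)-2kt\gamma\big)\big]\\
 &\le x\big[kw-2ty+(1-z)\,y\,(2+y-2kt)\big]\le xw^2(k^2+k-1).
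\end{align*}
The last step uses $kw-2ty\le kw^2$ and $2+y-2kt\le(k+1)w$.

\subsection{Conclusion of the proof}
Combining this with \eqref{eq:decay} and \eqref{eq:var},
\[
 \frac{\sigma_k^2-\Gamma}{tw}\le c_kt^{k-1}+\Big(q+\frac14\Big)\frac{G}{tw}+\frac12,
 \qquad c_k=\frac{k^2+k-1}{2k(k-1)} .
\]
Here $c_2=5/4$, and $c_k<1$ for $k\ge3$. We use \eqref{eq:Gbound} to check that the right side is at most $k$.
\begin{itemize}
\item For $k=2$, $q\le w$, and it is at most $5t/4+w+3/4=7/4+t/4\le2$.
\item For $k=3$, $q\le1-A_2^2\le1-t^2/4$. Thus $2q(q+1/4)\le5/2-t^2$, and it is at most $3$.
\item For $k\ge4$, it is at most $1+5/2+1/2=4$.
\end{itemize}
This proves \eqref{eq:key}.

\section{Proof of Proposition~\ref{prop:weak}}
\label{app:weak}
By Proposition~\ref{prop:counter}, it suffices to give a counter at $\tau=1-\epsilon$, where $\epsilon=c/\sqrt\kappa$. Let $s=\tau/\epsilon$, so that $\delta=\epsilon(1+sw)$. As $\kappa\to\infty$, $\kappa w\to1$ and $s^2/\kappa\to c^{-2}$. Below, $\kappa$ is large, and the implied constants and $c_0,c_1>0$ depend only on $c$.

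\subsection{Two auxiliary operators}
We first show that every smooth periodic $F$ satisfies
\begin{equation}
 (\kappa-2)\|\Pi F\|^2\le\|TF\|^2 .
 \label{eq:poincare}
\end{equation}
On $(0,\pi)$, let $h(\phi)=\frac12\cot(\phi/2)+\kappa\sin^2(\phi/2)\sin\phi$. Direct differentiation gives
\[
 \kappa h\sin\phi-h'-h^2=\kappa-2+\tfrac14(\kappa\sin^2\phi-3)^2 .
\]
Put $F_0=F-F(0)$, expand $\int_0^\pi|F_0'-hF_0|^2p_\Phi\,d\phi\ge0$, and integrate the cross term by parts. The boundary terms vanish since $F_0(0)=0$ and $h(\pi)=0$. This yields $\int_0^\pi|F'|^2p_\Phi\ge(\kappa-2)\int_0^\pi|F_0|^2p_\Phi$. The same holds on $(-\pi,0)$, and $\|\Pi F\|\le\|F_0\|$ proves \eqref{eq:poincare}.

By \eqref{eq:poincare}, the linear map $W$ with $We_m=\Pi e_m/m$, $m\ge1$, has squared norm at most $1/(\kappa-2)$. Extend it by continuity, and by zero on the orthogonal complement. Then $M_0=W^\dagger W$ satisfies
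\begin{equation}
 0\le M_0\le\frac1{\kappa-2},\qquad \ip{e_m,M_0e_m}=\frac{1-A_m^2}{m^2}\quad(m\ge1).
 \label{eq:M0}
\end{equation}

Next, let $\vartheta\in[0,\pi]$ be the circular distance between two independent phases. It has density $I_0(2\kappa\cos\frac\vartheta2)/(\pi I_0(\kappa)^2)$, and $\E\cos m\vartheta=A_m^2$. Since $L$ generates translations in $L^2(d\phi)$,
\[
 \ip{e_m,\e^{iuL}e_m}=\e^{imu}C(u),\qquad C(u)=\frac{I_0(\kappa\cos\frac u2)}{I_0(\kappa)} .
\]
In particular, $L$ has mean $m$ and variance $\kappa r/4$ in $e_m$. Let $M_1$ be the Hermitian part of the strong integral
\[
 \E\int_0^\vartheta\!\!\int_0^v i(\vartheta-v)\,\e^{i(v-u)}\frac{\e^{iuL}}{C(u)}\,du\,dv .
\]
For $m\ge2$,
\[
 \ip{e_m,M_1e_m}=\E\int_0^\vartheta(\vartheta-v)\frac{\cos mv-\cos v}{m-1}\,dv
 =\frac1{m-1}\Big(\frac{1-A_m^2}{m^2}-w\Big).
\]
The function $C$ is positive and decreasing on $[0,\pi]$, so $\|M_1\|\le\E[\vartheta^3/(6C(\vartheta))]$. Using $I_0(2x)\le\e^xI_0(x)$, $I_0(\kappa)\sim\e^\kappa/\sqrt{2\pi\kappa}$ and $1-\cos\frac\vartheta2\ge\vartheta^2/(2\pi^2)$, we get
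\[
 \|M_1\|=O\Big(\sqrt\kappa\int_0^\pi\vartheta^3\e^{-\kappa\vartheta^2/(2\pi^2)}d\vartheta\Big)=O(\kappa^{-3/2}).
\]
Thus $M=M_0+M_1$ satisfies, for $m\ge2$,
\begin{equation}
 m(m-1)\ip{e_m,Me_m}=1-A_m^2-mw,\qquad
 \|Me_m\|^2\le\frac{\ip{e_m,M_0e_m}}{\kappa-2}+O(\kappa^{-5/2}).
 \label{eq:M}
\end{equation}
The identity holds trivially for $m=0,1$.

\subsection{The counter}
For a constant $\zeta\in(0,1)$ to be chosen, let $X_\ell=(1+sw)\ell+Y_\ell+Z_\ell$, where
\begin{gather*}
 Y_0=\Pi,\qquad Y_1=-sw,\qquad Y_2=-2s^2M,\qquad Y_\ell=0\quad(\ell\ge3),\\
 Z_\ell=\zeta\epsilon\,\big[\one_{\ell\ge2}(L-\ell)-s\ell\,\one_{\ell\ge3}\big].
\end{gather*}
Since $\pi_{\ell|m}=\tau^m\binom m\ell s^{-\ell}$, \eqref{eq:M} gives $\ip Y_m=0$ and
\begin{align*}
 \ip{\ell Y}_m&=-\tau^m\big[mw+2m(m-1)\ip{e_m,Me_m}\big],\\
 \ip{Y^2}_m&=\tau^m\big[mw(1+sw)+m(m-1)\big(\ip{e_m,Me_m}+2s^2\|Me_m\|^2\big)\big].
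\end{align*}
With $k=m-\ell$, the binomial identity $\E[kF(\ell)]=s\,\E[\ell F(\ell-1)]$ gives $\ip Z_m=0$ and $\ip{\ell Z}_m=-\zeta\epsilon\,\E[k\one_{\ell\ge2}]$. Therefore $\ip X_m=m\delta$, and the excess variance is
\[
 E_m:=\Var_mX-m\delta(1-\delta)=\ip{(Y+Z)^2}_m+(1+sw)\big[2\ip{\ell(Y+Z)}_m+m\tau w\big].
\]
Substitution gives $E_0=E_1=0$.

Let $m\ge2$, and fix $\nu>0$ with $2(1+\nu)<3c^2$. The families $Y$ and $Z$ are both nonzero only at $\ell=2$. There we use $\|u+u'\|^2\le(1+\nu)\|u\|^2+(1+1/\nu)\|u'\|^2$ to obtain
\begin{align}
 E_m\le{}&\tau^mm(m-1)\big[2(1+\nu)s^2\|Me_m\|^2-(3+4sw)\ip{e_m,Me_m}\big]\nonumber\\
 &+(1+sw)mw(\tau-\tau^m)+(1+1/\nu)\ip{Z^2}_m-2\zeta\epsilon\,\E[k\one_{\ell\ge2}].
 \label{eq:Em}
\end{align}
By \eqref{eq:M} and the choice of $\nu$, the bracket in the first line is at most $-c_0\ip{e_m,M_0e_m}+O(\kappa^{-3/2})$.

Put $y=m\epsilon$ and $\omega=\min(y,y^2)$. Then $\tau^mm^2\kappa^{-3/2}=O(\kappa^{-1/2}\omega)$, because $\tau^m\le\e^{-y}$. Also $mw(\tau-\tau^m)\le(w/\epsilon)\omega=O(\kappa^{-1/2}\omega)$. Since $\epsilon(k-s\ell)=y-\ell$,
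\[
 \ip{Z^2}_m\le\zeta^2\Big[\frac{c^2}4\Pr\{\ell\ge2\}+y^2\Pr\{\ell=2\}+\E[(\ell-y)^2\one_{\ell\ge3}]\Big]=O(\zeta^2\omega).
\]
To see the last step, note that $\Pr\{\ell\ge2\}\le\omega$ and $y^2\le2(2-y)^2+8$. Moreover, $\E[(\ell-y)^2\one_{\ell\ge2}]$ is always at most $y$, and for $y\le1$ it is at most $2\E[\ell(\ell-1)]\le2y^2$.

It remains to bound the two negative terms of \eqref{eq:Em}. If $y\le1$, then $\tau^m\ge1/4$, and \eqref{eq:M0} and \eqref{eq:decay} give
\[
 c_0\tau^mm(m-1)\ip{e_m,M_0e_m}\ge\frac{c_0}{8}(1-A_m^2)\ge\frac{c_0}{8}\,\frac{m^2w}{4+m^2w}\ge c_1\omega .
\]
If $y>1$, then
\[
 2\zeta\epsilon\,\E[k\one_{\ell\ge2}]=2\zeta\tau y\Pr\{\Bin(m-1,\epsilon)\ge2\}\ge c_1\zeta\omega ,
\]
because $m-1\ge\lfloor1/\epsilon\rfloor$ and $\Bin(\lfloor1/\epsilon\rfloor,\epsilon)$ tends to a Poisson law of mean one. In both cases,
\[
 E_m\le\big[-c_1\zeta+O(\zeta^2+\kappa^{-1/2})\big]\omega ,
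\]
uniformly in $m\ge2$. Choosing first $\zeta$ small and then $\kappa$ large makes $X$ a counter.

\section{Proof of Proposition~\ref{prop:two}}
\label{app:two}
\subsection{A family of probes}
For $N_a=0$, \eqref{eq:V} dilates the whole channel. Take $\psi=\sum_{m=0}^2\sqrt{\nu_m}\ket{m,m}$ with all $\nu_m>0$. For $\ell\in\{0,1\}$, let $(c^\ell_{mj})_{\ell\le m,j\le2}$ be a real antisymmetric matrix. If $\tau=1$, all terms with $\ell\ge1$ are omitted below. Define
\[
 O=\sum_{\ell,m,j}\frac{i\,c^\ell_{mj}}{\sqrt{\nu_m\pi_{\ell|m}\,\nu_j\pi_{\ell|j}}}\;\ket{m-\ell,m}\bra{j-\ell,j},
 \qquad u^\ell_m=\sum_jc^\ell_{mj}e_j .
\]
Applying $O$ to $V\psi$ gives
\[
 \ip{O^2}=\sum_{\ell,m}\frac{\|u^\ell_m\|^2}{\nu_m\pi_{\ell|m}},\qquad
 V^\dagger OV\psi=\sum_m\frac{i}{\sqrt{\nu_m}}\Big(\sum_\ell\ip{e_m,u^\ell_m}\Big)\ket{m,m}.
\]
By antisymmetry, the last vector is orthogonal to $\psi$. It is nonzero for the coefficients chosen below, and we let $\chi$ be its normalization. In the notation of Proposition~\ref{prop:squeeze},
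\begin{gather*}
 v-g^2=\sum_m\frac{n_m^2}{\nu_m},\qquad
 n_m^2:=\sum_\ell\frac{\|u^\ell_m\|^2}{\pi_{\ell|m}}-\Big(\sum_\ell\ip{e_m,u^\ell_m}\Big)^2,\\
 s=\sum_{\ell,m,j}c^\ell_{mj}(m-j)A_{m-j}.
\end{gather*}
If $n_1,n_2>0$, take $(\nu_1,\nu_2)$ proportional to $(n_1,n_2/\sqrt2)$ and let both tend to zero. Then \eqref{eq:squeeze} becomes
\begin{equation}
 \J\ge\frac{s^2}{(n_1+\sqrt2\,n_2)^2}.
 \label{eq:three}
\end{equation}

\subsection{Perturbing the single-photon encoding}
Set $c^0_{10}=1$ and $(c^0_{20},c^0_{21},c^1_{21})=h(d_0,d_1,d_2)$, with $h>0$ small. Then
\begin{align*}
 s/2&=r+h\,[2A_2d_0+r(d_1+d_2)],\\
 n_1^2&=\delta/\tau+2h\,[t(d_1+d_2)-A_2d_1/\tau]+O(h^2).
\end{align*}
Thus $s/2-\sqrt\lambda\,n_1=h\mathcal G+O(h^2)$, where
\[
 \mathcal G=2A_2d_0+(1-\lambda)r(d_1+d_2)+rA_2d_1/\delta .
\]
In $\mathcal H^3$, consider the unit vector $\mathbf v=(\sqrt{\pi_{\ell|2}}\,e_2)_{\ell=0,1,2}$ and the vector
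\[
 \mathbf u=\Big(\frac{d_0e_0+d_1e_1}{\sqrt{\pi_{0|2}}},\ \frac{d_2e_1}{\sqrt{\pi_{1|2}}},\ 0\Big).
\]
Let $P_0$ project onto $(e_0,0,0)$, let $P_1$ project onto the span of $(\Pi e_1,0,0)$ and $(0,e_1,0)$, and let $P_2=1-P_0-P_1$. Direct evaluation, with $1/\delta=1+\lambda$, gives
\[
 n_2=h\|\mathbf u-\ip{\mathbf v,\mathbf u}\mathbf v\|,\qquad
 \mathcal G=2\ip{\mathbf v,\mathbf u}-\ip{P_1\mathbf v,\mathbf u}/\delta,\qquad
 \|P_2\mathbf v\|^2=\Omega .
\]
In particular $\Omega>0$, because $e_0,e_1,e_2$ are linearly independent.

Let $z=1+\Lambda/\Omega$ and $H=P_1+zP_2$. Since $\|P_0\mathbf v\|^2=\tau^2A_2^2$, we have $\ip{\mathbf v,H\mathbf v}=2\delta$. The vector $(z-H)\mathbf v$ is a real combination of the vectors that span the range of $P_0+P_1$. We can therefore choose $d_0,d_1,d_2$ so that $\mathbf u=(z-H)\mathbf v$. With $\sigma=\|(H-2\delta)\mathbf v\|$, this gives $n_2=h\sigma$ and $\mathcal G=\sigma^2/\delta$.

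By \eqref{eq:three}, small $h$ yields $\J>4\lambda$ if $\mathcal G>\sqrt{2\lambda}\,\sigma$, that is, if $\sigma^2>2\delta(1-\delta)$. Since
\[
 \sigma^2=2\delta-4\delta^2+z(z-1)\Omega=2\delta-4\delta^2+\Lambda+\Lambda^2/\Omega ,
\]
this condition is \eqref{eq:crit}.

\subsection{Weak dephasing}
Let $b=\kappa(1-\tau)^2\in[0,c^2]$. The expansion $A_m=1-m^2/(2\kappa)+O(\kappa^{-2})$, for $m=1,2$, gives
\[
 \kappa\Lambda=b-2+o(1),\qquad \kappa\Omega=b+o(1),\qquad \kappa\delta^2=b+o(1),
\]
uniformly in $b$. For $\Omega$, we used that its bracket equals $\|Qe_2\|^2\le\|e_2-2e_1+e_0\|^2=6-8A_1+2A_2=O(\kappa^{-2})$. Consequently,
\[
 \kappa^2(\Lambda\Omega+\Lambda^2-2\delta^2\Omega)=4-6b+o(1),
\]
which is positive for all large $\kappa$ when $c^2<2/3$. This completes the proof.

\begin{thebibliography}{99}
\bibitem{MK} N. A. Mitsiou and I. Krikidis, ``Quantum communication and phase sensing over a dephasing channel with thermal noise,'' arXiv:2611.07855, 2026.
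\bibitem{KD} J. Ko{\l}ody\'nski and R. Demkowicz-Dobrza\'nski, ``Phase estimation without a priori phase knowledge in the presence of loss,'' \emph{Phys. Rev. A}, vol. 82, 053804, 2010.
\bibitem{KSD} S. Knysh, V. N. Smelyanskiy, and G. A. Durkin, ``Scaling laws for precision in quantum interferometry and the bifurcation landscape of the optimal state,'' \emph{Phys. Rev. A}, vol. 83, 021804(R), 2011.
\bibitem{Escher11} B. M. Escher, R. L. de Matos Filho, and L. Davidovich, ``General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology,'' \emph{Nat. Phys.}, vol. 7, p. 406, 2011.
\bibitem{FI} A. Fujiwara and H. Imai, ``A fibre bundle over manifolds of quantum channels and its application to quantum statistics,'' \emph{J. Phys. A}, vol. 41, 255304, 2008.
\bibitem{DKG} R. Demkowicz-Dobrza\'nski, J. Ko{\l}ody\'nski, and M. Gu\c{t}\u{a}, ``The elusive Heisenberg limit in quantum-enhanced metrology,'' \emph{Nat. Commun.}, vol. 3, 1063, 2012.
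\bibitem{DM} R. Demkowicz-Dobrza\'nski and L. Maccone, ``Using entanglement against noise in quantum metrology,'' \emph{Phys. Rev. Lett.}, vol. 113, 250801, 2014.
\bibitem{YF} H. Yuan and C.-H. F. Fung, ``Fidelity and Fisher information on quantum channels,'' \emph{New J. Phys.}, vol. 19, 113039, 2017.
\bibitem{Gagatsos} C. N. Gagatsos, B. A. Bash, S. Guha, and A. Datta, ``Bounding the quantum limits of precision for phase estimation with loss and thermal noise,'' \emph{Phys. Rev. A}, vol. 96, 062306, 2017.
\bibitem{Gorecki} W. G\'orecki, F. Albarelli, S. Felicetti, R. Di Candia, and L. Maccone, ``Interplay between time and energy in bosonic noisy quantum metrology,'' arXiv:2409.18791, 2024.
\bibitem{Escher12} B. M. Escher, L. Davidovich, N. Zagury, and R. L. de Matos Filho, ``Quantum metrological limits via a variational approach,'' \emph{Phys. Rev. Lett.}, vol. 109, 190404, 2012.
\bibitem{HLW} Z. Huang, L. Lami, and M. M. Wilde, ``Exact quantum sensing limits for bosonic dephasing channels,'' \emph{PRX Quantum}, vol. 5, 020354, 2024.
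\bibitem{Maliakal} S. Maliakal, Z. Mann, C. Wipf, R. X. Adhikari, S. Direkci, and Y. Chen, ``Optimized quantum states for sensing in the presence of loss and phase noise,'' arXiv:2606.19649, 2026.
\bibitem{KCD} S. I. Knysh, E. H. Chen, and G. A. Durkin, ``True limits to precision via unique quantum probe,'' arXiv:1402.0495, 2014.
\bibitem{ZJ} S. Zhou and L. Jiang, ``Asymptotic theory of quantum channel estimation,'' \emph{PRX Quantum}, vol. 2, 010343, 2021.
\bibitem{BC} S. L. Braunstein and C. M. Caves, ``Statistical distance and the geometry of quantum states,'' \emph{Phys. Rev. Lett.}, vol. 72, pp. 3439--3443, 1994.
\bibitem{UK} D. Ulam-Orgikh and M. Kitagawa, ``Spin squeezing and decoherence limit in Ramsey spectroscopy,'' \emph{Phys. Rev. A}, vol. 64, 052106, 2001.
\bibitem{GE} S. Guha and B. I. Erkmen, ``Gaussian-state quantum-illumination receivers for target detection,'' \emph{Phys. Rev. A}, vol. 80, 052310, 2009.
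\bibitem{ES} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol. 9, pp. 586--596, 1981.
\bibitem{Karlin} S. Karlin, \emph{Total Positivity}, vol. I. Stanford Univ. Press, 1968.
\end{thebibliography}

\end{document}
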